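\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}

\begin{document}
\centerline{\bf When Is the Kernel Estimator of the Linear Multiplier}
\centerline{\bf Minimax under Bounded Stochastic Volatility?}
\vsp
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\NI{\bf Abstract:} Let a path of the equation
$$dX_\tau=\theta(\tau)X_\tau\,d\tau+\eps\,\sigma(\tau,X_\tau,Y_\tau)\,dW_\tau$$
be observed, where $\theta$ lies in a H\"older class of order $\rho>0$ and $Y$ is adapted to the filtration of the Brownian motion $W$. The value of $\theta$ at an interior point is to be estimated under squared error. The volatility $v=\sigma/X$ is unknown, continuous and bounded by a given constant, with $Ev_\tau^2\le\nu$. The law of $v_\tau^2/\nu$ is known to stay in a given closed set which contains the point mass at one. We prove that, for small $\eps$, the best kernel estimator is minimax among all estimators if and only if this set contains an explicit arc of laws derived from the Wright--Fisher diffusion. Otherwise a cubic correction lowers the maximum risk by a fixed proportion. In particular, under the constraints $Ev_\tau^2\le\nu$ and $v_\tau^2\le K\nu$ with $K\ge1$, the kernel estimator is minimax exactly when $K\ge2\rho+1$. It is never minimax if a positive lower bound on $v_\tau^2$ is imposed as well.
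\vsp
\NI{\bf Keywords:} Linear multiplier; Kernel method; Minimax lower bound; Generalized stochastic volatility; Wright--Fisher diffusion.
\vsp
\NI{\bf Mathematics Subject Classification:} Primary 62G05; Secondary 62C20.

\section{Introduction}
We ask whether the kernel method can be improved upon for estimating the linear multiplier $\theta(\cdot)$ in the stochastic differential equation
\begin{equation}\label{sde}
dX_\tau=\theta(\tau)X_\tau\,d\tau+\eps\,\sigma(\tau,X_\tau,Y_\tau)\,dW_\tau,\quad X_0=x_0>0,\quad 0\le\tau\le T.
\end{equation}
Here $W$ is a standard Brownian motion, $Y$ is a continuous process adapted to its filtration, and only $X$ is observed. Khlifa et al. (2018) studied equations with such a generalized stochastic volatility and a parametric drift. Prakasa Rao (2024), following Kutoyants (1994), introduced kernel estimators for \eqref{sde} and studied their risk as $\eps\to0$. The variance of these estimators involves the volatility only through its mean square. This raises the question of what further knowledge of the volatility would allow a better estimator.

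For $\sigma(\tau,x,y)=x$ the model is Gaussian white noise. The minimax mean squared error at a point, over a H\"older class of order $\rho$, is then of order $\eps^{4\rho/(2\rho+1)}$. Ibragimov and Khasminskii (1984), Donoho and Liu (1991) and Donoho (1994) identified the best linear estimator through the hardest one-dimensional subfamily, and its risk is at most $1.25$ times the minimax risk. The optimal kernels were studied by Zhao (1997) and Leonov (1997, 1999). Sacks and Strawderman (1982) showed that minimax linear estimators in regression problems of this kind can be improved by nonlinear ones. Recently Young (2026) obtained explicit bounds on the constant in Gaussian regression, which become exact as the dimension grows. For regression with martingale errors, rates of convergence were given by Delattre and Ga\"iffas (2011). These results do not decide whether a kernel estimator is minimax when the volatility is random.

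Our aim is to decide this for every closed constraint on the marginal law of a bounded continuous volatility, provided that the constraint admits the constant volatility of largest mean square. We construct a volatility against which no estimator improves on the kernel estimator. The main part of the work is the converse: once the marginal laws of this one example are excluded, a nonlinear estimator is strictly better. We do not determine the value of the minimax risk in the latter case, but we bound it from below.

Write $\rho=k+\gamma$, where $k\ge0$ is an integer and $0<\gamma\le1$. For a $k$ times continuously differentiable function $f$ on an interval, let
$$[f]=\sup_{u\ne u'}\frac{|f^{(k)}(u)-f^{(k)}(u')|}{|u-u'|^\gamma}.$$
Fix $L,H,\nu>0$ and $K\ge1$. Throughout, $\cC$ is a weakly closed set of probability laws on $[0,K]$, each with mean at most one, which contains the point mass at one. We use the following conditions.
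\vsp
\NI$(A_1)$ $|\theta|\le L$ and $[\theta]\le H$ on $[0,T]$.

\NI$(A_2)$ $Y$ is continuous and adapted to the filtration of $W$. The function $\sigma$ is Borel, is bounded by a multiple of $1+|x|$, and is Lipschitz in $x$ uniformly for $(\tau,y)$ in bounded sets.

\NI$(A_3)$ $\sigma(\tau,X_\tau,Y_\tau)=v_\tau X_\tau$ for a continuous adapted process $v$, and the law of $v_\tau^2/\nu$ belongs to $\cC$ for every $\tau$.
\vsp
Under $(A_1)$ and $(A_2)$, equation \eqref{sde} has a unique strong solution (Khlifa et al. (2018)). Condition $(A_2)$ holds whenever $\sigma=xg(\tau,y)$ with $g$ bounded and Borel. No modulus of continuity is imposed on $v$. Let $x_\tau=x_0\exp\int_0^\tau\theta$ be the solution for $\eps=0$. The letter $C$ denotes constants whose value may change.
\vsp
\NI{\bf Lemma 1.1:} {\it Under $(A_1)$--$(A_3)$, the process $X$ is positive, $Z_\tau=\int_0^\tau X^{-1}dX$ satisfies
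\begin{equation}\label{Z}
dZ_\tau=\theta(\tau)\,d\tau+\eps v_\tau\,dW_\tau,\qquad X=x_0\exp(Z-\tfrac12\langle Z\rangle),
\end{equation}
and $E\sup_{\tau\le T}(X_\tau/x_\tau-1)^2\le4(e^{K\nu T\eps^2}-1)$.}
\vsp
\NI{\bf Proof:} The process $X$ solves the linear equation $dX=X(\theta\,d\tau+\eps v\,dW)$, which gives \eqref{Z}. The ratio $X/x$ is the exponential martingale of $\eps\int v\,dW$. Since $v^2\le K\nu$, its second moment is at most $e^{K\nu T\eps^2}$, and Doob's inequality applies.

\section{Main Results}
Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Let $\psi$ minimize $\|\psi\|$ subject to $[\psi]\le1$ on $\mathbb R$ and $\psi(0)\ge1$. For every $\rho>0$ this function exists, is even, has compact support and satisfies $\psi(0)=1$ (Leonov (1997, 1999); see also Brutsche and Riepl (2026), Section 3.2). For $\rho\le1$ it is $(1-|u|^\rho)_+$.

Put $q=2\rho+1$. For $a>1$, let $h_a(u)=z^\rho\psi(u/z)$, with $z>0$ chosen so that $\|h_a\|^2=a-1$. Then $[h_a]\le1$. Define
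$$R_a=\frac{h_a(0)^2}{a}=\frac1a\Big(\frac{a-1}{\|\psi\|^2}\Big)^{2\rho/q}.$$
This is largest at $a=q$; for example, $R_q=3^{-1/3}$ when $\rho=1$. Write $h=h_q$, and let $[-B,B]$ be the smallest closed interval containing its support. Set
$$b=\frac{h(0)}q,\qquad G=bh,\qquad \varphi_\eps=\Big(\frac{\eps^2\nu}{H^2}\Big)^{1/q},\qquad \delta_\eps=H\varphi_\eps^\rho .$$
Thus $R_q=qb^2$, $\delta_\eps^2\varphi_\eps=\eps^2\nu$, and $\delta_\eps^2$ is of order $\eps^{4\rho/(2\rho+1)}$.

Fix $t\in(0,T)$. We call $\eps$ {\it small} if $B\varphi_\eps\le\min(t,T-t)$ and $\delta_\eps\sup|h|\le L$. An estimator $\theta^*$ is a Borel function of the path of $X$, and its normalized maximum risk is
$$r_\eps(\theta^*)=\delta_\eps^{-2}\sup E|\theta^*-\theta(t)|^2 .$$
The supremum is over all $(\theta,\sigma,Y)$ satisfying $(A_1)$--$(A_3)$. An estimator is {\it minimax} if it minimizes $r_\eps$. The kernel estimator is
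\begin{equation}
\hat\theta_t=\frac1{\varphi_\eps}\int_0^TG\Big(\frac{\tau-t}{\varphi_\eps}\Big)\frac{dX_\tau}{X_\tau}.
\end{equation}
The first theorem is the classical calculation for linear estimators.
\vsp
\NI{\bf Theorem 2.1:} {\it For small $\eps$, we have $r_\eps(\hat\theta_t)=R_q$, and $r_\eps(\int g\,dZ)\ge R_q$ for every nonrandom $g\in L^2[0,T]$.}
\vsp
Let $\xi$ be the Wright--Fisher martingale on $[-1,1]$, given by $d\xi=(1-\xi^2)^{1/2}dW$ and $\xi_0=0$. Define
\begin{equation}
\mu_a=\mbox{the law of }\;a\,(1-\xi_{\log a}^2),\qquad a\ge1.
\end{equation}
This law is carried by $[0,a]$, has mean one, and is weakly continuous in $a$.
\vsp
\NI{\bf Theorem 2.2:} {\it Let $1<\kappa\le q$, and suppose that $\mu_a\in\cC$ for all $a\in[1,\kappa]$. Then, for small $\eps$, every estimator satisfies $r_\eps(\theta^*)\ge R_\kappa$.}
\vsp
\NI{\bf Theorem 2.3:} {\it Suppose that $\mu_a\notin\cC$ for some $a\in[1,q]$. Then there are a constant $c>0$, depending only on $\rho$, $K$ and $\cC$, and estimators $\tilde\theta_t$ such that $r_\eps(\tilde\theta_t)\le R_q-c$ for all small $\eps$.}
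\vsp
Together the three theorems show that, for small $\eps$,
\begin{equation}\label{crit}
\hat\theta_t\mbox{ is minimax}\quad\Longleftrightarrow\quad \mu_a\in\cC\ \mbox{ for all }\ 1\le a\le2\rho+1 .
\end{equation}
When the condition fails, $\hat\theta_t$ is not even asymptotically minimax.
\vsp
\NI{\bf Corollary 2.4:} {\it Let $\eps$ be small.

(a) If $\cC$ is defined by the constraints $Ev_\tau^2\le\nu$ and $v_\tau^2\le K\nu$, then $\hat\theta_t$ is minimax if and only if $K\ge2\rho+1$. For $1<K<q$,
$$\frac qK\Big(\frac{K-1}{q-1}\Big)^{2\rho/q}\le\frac{\inf_{\theta^*}r_\eps(\theta^*)}{r_\eps(\hat\theta_t)}\le1-c(\rho,K)<1 .$$

(b) If $K\ge q$ and the constraint $Ev_\tau^4\le K_1\nu^2$ is added, where $K_1\ge1$, then $\hat\theta_t$ is minimax if and only if $K_1\ge(4q+q^{-4})/5$.

(c) If the constraint $v_\tau^2\ge K_0\nu$ is added to those in (a), where $0<K_0\le1$, then $\hat\theta_t$ is not minimax for any $K$.}
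\vsp
For instance, when $\rho=1$ and $K=2$, the maximum risk of the kernel estimator can be lowered, but by less than six percent.

In the proof of Theorem 2.2, the process $Y$ is one and the same functional of the observed past under both hypotheses, as in the models of Hobson and Rogers (1998). As a functional of $W$, it depends on the hypothesis and on $\eps$ and $t$. Prakasa Rao (2024) keeps $(\sigma,Y)$ fixed and takes a supremum over $t$. The constant $R_q$ cannot be lowered in that formulation either.
\vsp
\NI{\bf Theorem 2.5:} {\it Let $0<t'<t''<T$. For any family of estimators $\theta^*_\eps(t)$, there is a pair $(\sigma,Y)$ satisfying $(A_2)$ and not depending on $\eps$, $t$ or $\theta$, such that
$$\limsup_{\eps\to0}\ \sup_{\theta}\ \sup_{t'\le t\le t''}\delta_\eps^{-2}E|\theta^*_\eps(t)-\theta(t)|^2\ge R_q,$$
where $\theta$ ranges over the class $(A_1)$. The volatility $v=\sigma/X$ of this pair satisfies $v_\tau^2\le q\nu$ and $Ev_\tau^2=\nu$, but is not continuous.}
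\vsp
\NI{\bf Remarks 2.1:} (i) The upper bound in Theorem 2.1 does not use the continuity of $v$, so it matches Theorem 2.5.

(ii) The trend $\theta(t)x_t$, with squared error divided by $x_t^2\delta_\eps^2$, has the same minimax risk up to $o(1)$. Indeed, project $X_t$ on $[x_0e^{-LT},x_0e^{LT}]$, and multiply or divide a bounded estimator by the result. By Lemma 1.1 this adds $O(\eps)=o(\delta_\eps)$ to the root mean squared error.

(iii) The order $\delta_\eps^2$ is smaller than the bound in Theorem 2.2 of Prakasa Rao (2024). The order $\eps^{4\rho/(2\rho-1)}$ stated in Theorem 4.1 there is unattainable already for $\sigma=x$. The variance term in that calculation should be $\eps^2/\varphi_\eps$.

(iv) The upper bounds remain true up to $o(1)$ if the identity $\sigma=vX$ in $(A_3)$ is required only until $X$ first reaches $x_0e^{-LT}/2$. Every $\sigma$ of linear growth has such a representation with a bounded $v$. By Lemma 1.1 this level is reached with probability $O(\eps^2)$, and the estimators can be set equal to zero on that event.

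\section{Proofs of Theorems}
We first rescale the observations near $t$. For $|u|\le B$, put
$$U_u=\frac{Z_{t+\varphi_\eps u}-Z_{t-\varphi_\eps B}}{\delta_\eps\varphi_\eps},\qquad f(u)=\frac{\theta(t+\varphi_\eps u)}{\delta_\eps},\qquad w_u=\frac{v_{t+\varphi_\eps u}}{\sqrt\nu}.$$
Denote the rescaled Brownian motion again by $W$, and the rescaled filtration by $(\cF_u)$. Then
\begin{equation}\label{loc}
dU=f\,du+w\,dW,\qquad [f]\le1,\qquad w_u^2\le K,\qquad Ew_u^2\le1 .
\end{equation}
Define
$$M_u=\int_{-B}^uhw\,dW,\qquad \beta(f)=\frac{f(0)}b-\int_{-B}^Bhf\,du .$$
We have $EM_B=0$ and $EM_B^2\le2\rho$. Lemma A.1 in the Appendix gives $|\beta(f)|\le1$. The error of the kernel estimator is
\begin{equation}\label{err}
\hat\theta_t-\theta(t)=\delta_\eps b\,(M_B-\beta(f)).
\end{equation}
\vsp
\NI{\bf Proof of Theorem 2.1:} By \eqref{err}, $r_\eps(\hat\theta_t)\le b^2(2\rho+1)=R_q$. For the other direction, take $v=\sqrt\nu$ and $\theta=\delta_\eps h((\cdot-t)/\varphi_\eps)$, so that $\|\theta\|^2=2\rho\eps^2\nu$. By the Cauchy--Schwarz inequality, the mean squared error of $\int g\,dZ$ is
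$$\Big(\theta(t)-\int g\theta\Big)^2+\eps^2\nu\|g\|^2\ge\min_z\Big\{(\theta(t)-z)^2+\frac{z^2}{2\rho}\Big\}=\frac{\theta(t)^2}q=\delta_\eps^2R_q .$$
\vsp
\NI{\bf Proof of Theorem 2.2:} We use two hypotheses, and choose the volatility so that the posterior mean is linear in the observations. The device of proving a linear rule minimax over a large family of distributions, by finding a subfamily in which it is Bayes, goes back to Hodges and Lehmann (1950).

Work in the rescaled time $u\in[-t/\varphi_\eps,(T-t)/\varphi_\eps]$, and let $A(u)=1+\int_{-\infty}^uh_\kappa^2$, which increases from $1$ to $A(B)=\kappa$. Under a reference probability $P_0$, let $W$ be a Brownian motion. Let $\zeta$ and $U$ start from zero and satisfy
\begin{equation}\label{ref}
d\zeta=\frac{h_\kappa}A\,w\,dW,\qquad w=\sqrt{A(1-\zeta^2)_+},\qquad dU=h_\kappa\zeta\,du+w\,dW .
\end{equation}
Since $d\langle\zeta\rangle=(1-\zeta^2)_+\,d\log A$, the process $\zeta$ is a Wright--Fisher martingale run with the clock $\log A$. Hence $|\zeta|\le1$, the law of $\zeta_u$ is symmetric, and $w_u^2$ has the law $\mu_{A(u)}$.

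For $s=\pm1$, define $dP_s=(1+s\zeta_B)\,dP_0$. The density process is $1+s\zeta_u$, and it stays positive $P_s$-almost surely. By Girsanov's theorem for an absolutely continuous change of measure (Revuz and Yor (1999), Chapter VIII),
$$W^s=W-\int\frac{s\,h_\kappa w}{A(1+s\zeta)}\,du$$
is a Brownian motion under $P_s$. As $w\,dW=h_\kappa(s-\zeta)\,du+w\,dW^s$, we obtain
\begin{equation}\label{wf}
dU=sh_\kappa\,du+w\,dW^s,\qquad d\zeta=\frac{h_\kappa^2}A(s-\zeta)\,du+h_\kappa\sqrt{\frac{(1-\zeta^2)_+}A}\,dW^s .
\end{equation}
The equation for $\zeta$ has a Lipschitz drift and a diffusion coefficient which is H\"older of order $1/2$. By the Yamada--Watanabe theorem (Revuz and Yor (1999), Chapter IX), it has a pathwise unique solution, which is adapted to the filtration of $W^s$. Moreover, $w_u^2$ is an even function of $\zeta_u$, so its law under $P_s$ is still $\mu_{A(u)}$.

Now put $Z_{t+\varphi_\eps u}=\delta_\eps\varphi_\eps U_u$ and $Y_{t+\varphi_\eps u}=\sqrt\nu\,w_u$, and define $X$ by the second formula in \eqref{Z}. Under $P_s$, this process solves \eqref{sde} with
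$$\theta=s\,\delta_\eps h_\kappa((\cdot-t)/\varphi_\eps),\qquad \sigma(\tau,x,y)=x\min(|y|,\sqrt{\kappa\nu}),$$
and $(A_1)$--$(A_3)$ hold. Write an arbitrary estimator as $\delta_\eps h_\kappa(0)\Phi$. Then
\begin{equation}\label{two}
\frac12\sum_{s=\pm1}E_s(\Phi-s)^2=E_0(\Phi-\zeta_B)^2+E_0(1-\zeta_B^2)\ge\frac1\kappa ,
\end{equation}
because $\mu_\kappa$ has mean one. Therefore $r_\eps\ge h_\kappa(0)^2/\kappa=R_\kappa$.
\vsp
Theorem 2.3 is proved in Section 4.
\vsp
\NI{\bf Proof of Corollary 2.4:} Until $\xi$ leaves a compact subinterval of $(-1,1)$, the process $\arcsin\xi$ is a Brownian motion with a bounded drift. By Girsanov's theorem, the law of $\xi$ at any positive time charges every open subinterval of $(-1,1)$. Thus the support of $\mu_a$ is $[0,a]$ for $a>1$. Parts (a) and (c) follow from Theorems 2.1--2.3.

For (b), let $y=1-\xi^2$. It\^o's formula gives $(Ey)'=-Ey$ and $(Ey^2)'=4Ey-6Ey^2$. Hence
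\begin{equation}\label{second}
\int x\,\mu_a(dx)=1,\qquad\int x^2\,\mu_a(dx)=\frac{4a+a^{-4}}5 .
\end{equation}
The last expression increases for $a\ge1$, so \eqref{crit} gives the result.
\vsp
\NI{\bf Proof of Theorem 2.5:} Choose $\eps_n\downarrow0$ and increasing points $t_n\in[t',t'']$ such that $\eps_n$ is small for $t_n$ and the intervals $I_n=[t_n-B\varphi_{\eps_n},t_n+B\varphi_{\eps_n}]$ are disjoint. Let $(s_n)$ be a sequence of signs. Solve the equation for $\zeta$ in \eqref{wf} with $\kappa=q$ and $s=s_n$, driven by the rescaled increments of $W$ on $I_n$. Call the resulting volatility $w^{(n)}$; it starts from one.

Put $Y=2^{-n}w^{(n)}$ on $I_n$ and interpolate linearly between these intervals. Put $Y=1/2$ before $I_1$, and $Y=0$ from $\lim t_n$ onwards. This process is continuous, and it is adapted because its value at the left end of each $I_n$ is nonrandom. Let $\sigma=\sqrt\nu\,x\min(2^n|y|,\sqrt q)$ for $\tau\in I_n$, and $\sigma=\sqrt\nu\,x$ elsewhere. Then $v_\tau^2\le q\nu$ and $Ev_\tau^2=\nu$.

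Consider the normalized risk at $t_n$ for $\eps=\eps_n$ and $\theta=s_n\delta_{\eps_n}h((\cdot-t_n)/\varphi_{\eps_n})$. The increments of $Z$ outside $I_n$ are independent of those inside, and their law does not involve $s_n$. Condition on them and apply \eqref{two}. Whatever the other signs are, the risk is at least $R_q$ for one of the two values of $s_n$. If the signs are independent and symmetric, this inequality therefore holds with probability at least $1/2$ for each $n$. It then holds for infinitely many $n$ with probability at least $1/2$. Any sequence of signs in the last event proves the theorem.

\section{A Nonlinear Estimator for the Multiplier $\theta(\cdot)$}
We now construct a better estimator by perturbing $\hat\theta_t$, which is the general strategy of Sacks and Strawderman (1982). The perturbation measures the departure of the observed volatility from the relation in \eqref{ref}.

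From now on $A(u)=1+\int_{-B}^uh^2$, and $\cP$ is the space of polynomials of degree at most $k$. For laws $F,F'$ on $[0,\max(K,q)]$, let
$$d_n(F,F')=\max_{1\le j\le n}\Big|\int x^j\,d(F-F')\Big| .$$
Fix $n\ge1$ and $\eta>0$. We consider the model \eqref{loc} with any continuous adapted $w$ such that the laws $F_u$ of $w_u^2$ satisfy
\begin{equation}\label{far}
\int_{-B}^Bh(u)^2\,d_n(F_u,\mu_{A(u)})\,du\ge\eta .
\end{equation}
All constants and choices below depend only on $\rho$, $K$, $n$ and $\eta$. Since $d_n$ is bounded, we can choose $B_1\in(0,B)$ so that $[B_1,B]$ contributes at most $\eta/2$ to this integral.

For $p,p_1,p_2,p_3\in\cP$, define
$$m_u(p)=\frac1{A(u)}\int_{-B}^uh(x)\,\{dU_x-p(x)\,dx\}$$
and
\begin{equation}\label{Psi}
\Psi(p_1,p_2,p_3)=\int_{-B}^{B_1}\big\{A-A\,m(p_1)m(p_2)-w^2\big\}\,h\,\big\{dU-p_3\,du+h\,m(p_3)\,du\big\}.
\end{equation}
Here $w^2$ is the derivative of $\langle U\rangle$. By the theorem of Karandikar stated in the Appendix, $\Psi$ is a Borel function of the observed path which does not depend on its law. It is affine in each $p_i$. Random polynomials will be substituted into it by expanding in their coefficients.

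As a function of $(w,W)$, the variable $\Psi(p_1,p_2,p_3)$ involves $f$ and the $p_i$ only through $g_i=f-p_i$, and it is affine in each $g_i$. Since $w$ is bounded, the Burkholder--Davis--Gundy and H\"older inequalities give, for nonrandom $g_i$ and every $r\ge1$,
\begin{equation}\label{mom}
(E|\Psi|^r)^{1/r}\le C_r\prod_{i=1}^3(1+\|g_i\|_\infty),
\end{equation}
where $\|\cdot\|_\infty$ is the supremum norm on $[-B,B]$.

By Lemma A.2, the kernel estimator has its largest absolute bias exactly at the functions $f=sh+p$ with $s=\pm1$ and $p\in\cP$. We treat these first. For them, the error \eqref{err} is $\delta_\eps b\,e_B$, where $e_u=M_u-s$.
\vsp
\NI{\bf Lemma 4.1:} {\it There is a constant $D_0>0$ such that $E[e_B\Psi(p,p,p)]\le-D_0$ whenever $f=sh+p$ and \eqref{far} holds.}
\vsp
\NI{\bf Proof:} Write $m=m(p)$, and put
$$\Delta=A(1-m^2)-w^2,\qquad D=E\int_{-B}^{B_1}h^2\Delta^2\,du .$$
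We have $Am=s(A-1)+M$, so the martingale $e$ equals $A(m-s)$. Also,
$$\Psi(p,p,p)=\int_{-B}^{B_1}\Delta\,\{h^2(s+m)\,du+dM\}.$$
All the variables involved have bounded moments of every order. Since $(s+m)e=A(m^2-1)$, it follows that
\begin{equation}\label{id}
E[e_B\Psi(p,p,p)]=E\int_{-B}^{B_1}\Delta h^2\{(s+m)e+w^2\}\,du=-D .
\end{equation}

It remains to bound $D$ from below. The process $y=sm$ starts from zero and has drift $h^2(1-y)/A$, and
$$d\langle y\rangle=\frac{h^2}A\Big(1-y^2-\frac\Delta A\Big)du .$$
Let $\alpha_j(u)=Ey_u^j$. By It\^o's formula, $\alpha_1'=h^2(1-\alpha_1)/A$ and, for $j\ge2$,
$$\alpha_j'=\frac{h^2}A\Big\{j\alpha_{j-1}+\binom j2\alpha_{j-2}-\binom{j+1}2\alpha_j-\binom j2\frac{E[y^{j-2}\Delta]}A\Big\}.$$
Let $\alpha_j^*$ be the moments of the process $\zeta$ in \eqref{wf} with $\kappa=q$ and $s=1$. They have the same initial values and satisfy the same equations with $\Delta=0$. By the Cauchy--Schwarz inequality,
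$$\int_{-B}^{B_1}h^2E|y^{j-2}\Delta|\,du\le C_j\sqrt D .$$
The system is triangular, so induction on $j$ gives $|\alpha_j-\alpha_j^*|\le C_j\sqrt D$ on $[-B,B_1]$.

Recall that $A(1-\zeta_u^2)$ has the law $\mu_{A(u)}$. Thus the $j$-th moment of $A(1-y_u^2)$ is within $C_j\sqrt D$ of that of $\mu_{A(u)}$. In addition,
$$|w^{2j}-A^j(1-y^2)^j|\le C_j(1+y^2)^{j-1}|\Delta| .$$
Combining these bounds for $j\le n$, we get
$$\frac\eta2\le\int_{-B}^{B_1}h^2\,d_n(F_u,\mu_{A(u)})\,du\le C\sqrt D .$$
Together with \eqref{id}, this proves the lemma.
\vsp
The polynomial $p$ is unknown, and its estimates have errors which do not tend to zero. We use three separate estimates, as in sample splitting for polynomial functionals. They are taken from short intervals close to $B$, where $h$ is small. Their errors are then large but almost uncorrelated with $e_B$.

Choose polynomials $Q_0,\dots,Q_k$ such that $\int_{-2}^{-1}Q_j(x)x^i\,dx$ is one for $i=j$ and zero for the other $i\le k$. Put $\pi_j(x)=(x-B)^j$. For $0<2\ell\le\min(1,B-B_1)$, define
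$$Q_{j,\ell}(u)=\ell^{-j-1}Q_j\Big(\frac{u-B}\ell\Big),\qquad \hat p_\ell=\sum_{j=0}^k\pi_j\int_{B-2\ell}^{B-\ell}Q_{j,\ell}\,dU .$$
Adding $p\in\cP$ to $f$ adds $p$ to $\hat p_\ell$.
\vsp
\NI{\bf Lemma 4.2:} {\it There are $\ell_1,\ell_2,\ell_3$ such that $\hat\Psi=\Psi(\hat p_{\ell_1},\hat p_{\ell_2},\hat p_{\ell_3})$ satisfies $E[e_B\hat\Psi]\le-D_0/2$ whenever $f=sh+p$ and \eqref{far} holds.}
\vsp
\NI{\bf Proof:} We have $\hat p_\ell-p=\sum_j\chi_{j,\ell}\pi_j$, where
$$\chi_{j,\ell}=\int_{B-2\ell}^{B-\ell}Q_{j,\ell}\,(sh\,du+w\,dW).$$
The function $h$ vanishes to the right of $B$, so Taylor's formula gives $|h(u)|\le(B-u)^\rho$. Hence $\int_{B-2\ell}^{B-\ell}|Q_{j,\ell}h|\le C\ell^{\rho-j}\le C\ell^\gamma$. With all integrals over $[B-2\ell,B-\ell]$,
$$E[e_B\chi_{j,\ell}\mid\cF_{B-2\ell}]=s\,e_{B-2\ell}\int Q_{j,\ell}h\,du+E\Big[\int Q_{j,\ell}hw^2\,du\Bigm|\cF_{B-2\ell}\Big].$$
Consequently, for every square integrable $\cF_{B-2\ell}$-measurable variable $\Gamma$,
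\begin{equation}\label{dec}
|E[e_B\chi_{j,\ell}\Gamma]|\le C\ell^\gamma(E\Gamma^2)^{1/2}.
\end{equation}

Take $\ell_2\le\ell_1/2$ and $\ell_3\le\ell_2/2$, and replace the three arguments of $\Psi(p,p,p)$ in turn. The $i$-th replacement changes the value by $\sum_j\chi_{j,\ell_i}\Gamma_{ij}$, where
\begin{align*}
\Gamma_{1j}&=\Psi(p+\pi_j,p,p)-\Psi(p,p,p),\\
\Gamma_{2j}&=\Psi(\hat p_{\ell_1},p+\pi_j,p)-\Psi(\hat p_{\ell_1},p,p),\\
\Gamma_{3j}&=\Psi(\hat p_{\ell_1},\hat p_{\ell_2},p+\pi_j)-\Psi(\hat p_{\ell_1},\hat p_{\ell_2},p).
\end{align*}
The variable $\Gamma_{ij}$ is $\cF_{B-2\ell_i}$-measurable. By \eqref{mom} and H\"older's inequality, its second moment has a bound which depends on the earlier lengths $\ell_1,\dots,\ell_{i-1}$, but not on $\ell_i$, $p$ or $w$. Using \eqref{dec}, choose $\ell_1$, then $\ell_2$, then $\ell_3$, so that each replacement changes $E[e_B\Psi]$ by at most $D_0/6$. Lemma 4.1 now gives the result.
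\vsp
Fix these lengths. We pass to a general $f$. Keep $(w,W)$ fixed, and write $\hat\Psi_f$ for the statistic computed from $f\,du+w\,dW$. Lemma 4.2 applies to $\hat\Psi_{sh}$ with this same $w$, since no relation between $w$ and the drift was used.

The difference $f-\hat p_\ell$ is the sum of two terms. One is a bounded linear function of $f$ which vanishes on $\cP$. The other is a random polynomial which does not involve $f$ and whose coefficients have bounded moments. Therefore $\hat\Psi_{f+p}=\hat\Psi_f$ for $p\in\cP$. By \eqref{mom} and the affine dependence on each $g_i$, the map $f\mapsto\hat\Psi_f$ into $L^2(P)$ is bounded and Lipschitz on $\|\cdot\|_\infty$-bounded sets. Every $f$ with $[f]\le1$ lies within a bounded distance of its Taylor polynomial. Hence there is a constant $C_1$ such that, for $[f]\le1$ and $s=\pm1$,
\begin{equation}\label{lip}
E\hat\Psi_f^2\le C_1^2,\qquad \big(E(\hat\Psi_f-\hat\Psi_{sh})^2\big)^{1/2}\le C_1\inf_{p\in\cP}\|f-sh-p\|_\infty .
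\end{equation}
Let $s$ be the sign of $\beta(f)$. By Lemma 4.2, \eqref{lip} and $Ee_B^2\le q$,
$$E[(M_B-\beta(f))\hat\Psi_f]\le-\frac{D_0}2+C_1(1-|\beta(f)|)+C_1\sqrt q\,\inf_{p\in\cP}\|f-sh-p\|_\infty .$$
By Lemma A.2, there is $\beta_0\in(0,1)$ such that the right side is at most $-D_0/4$ whenever $|\beta(f)|\ge\beta_0$.

For $\lambda>0$, define the estimator
\begin{equation}\label{new}
\tilde\theta_t=\hat\theta_t+\lambda b\,\delta_\eps\hat\Psi .
\end{equation}
By \eqref{err}, its mean squared error divided by $b^2\delta_\eps^2$ is
$$E(M_B-\beta(f)+\lambda\hat\Psi_f)^2\le
\begin{cases}
q-\lambda D_0/2+\lambda^2C_1^2,&|\beta(f)|\ge\beta_0,\\
\big(\sqrt{2\rho+\beta_0^2}+\lambda C_1\big)^2,&|\beta(f)|<\beta_0 .
\end{cases}$$
For a sufficiently small fixed $\lambda$, both bounds are strictly less than $q$. Since $R_q=qb^2$, we have proved the following.
\vsp
\NI{\bf Theorem 4.3:} {\it Given $\rho,K,n$ and $\eta$, there is $c>0$ such that, for all small $\eps$, the estimator \eqref{new} satisfies
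$$E|\tilde\theta_t-\theta(t)|^2\le(R_q-c)\,\delta_\eps^2$$
whenever $(A_1)$--$(A_3)$ hold and the rescaled volatility satisfies \eqref{far}.}
\vsp
\NI{\bf Proof of Theorem 2.3:} Let $\mu_{a_0}\notin\cC$ with $a_0\in[1,q]$. On a compact interval, the moments generate the weak topology. As $\cC$ is closed, there are $n$ and $\eta_1>0$ with $d_n(F,\mu_{a_0})\ge2\eta_1$ for all $F\in\cC$. By continuity, $d_n(F,\mu_a)\ge\eta_1$ for all $F\in\cC$ and all $a$ in an interval $I\subset[1,q]$ of positive length. Since $dA=h^2du$, condition $(A_3)$ implies \eqref{far} with $\eta=\eta_1|I|$. Theorem 4.3 completes the proof.
\vsp
\NI{\bf Remarks 4.1:} Suppose that $Ev_\tau^4$ is known to be constant on a fixed neighbourhood of $t$, as it is for a volatility which is stationary there. By \eqref{second}, condition \eqref{far} then holds for all sufficiently small $\eps$, with $n=2$ and an $\eta$ depending only on $\rho$. Under this additional restriction the kernel estimator is not asymptotically minimax for any $\cC$.
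\vsp
\centerline{\bf Appendix}
\vsp
The following result of Karandikar (1995) shows that our statistics are defined simultaneously under all the laws in the model. It is the only place where the upper bounds need the continuity of $v$.
\vsp
\NI{\bf Theorem:} {\it There is a Borel map $\mathcal I$ on pairs of c\`adl\`ag paths such that, on any filtered probability space, $\mathcal I(V,S)$ is a version of $\int V_-\,dS$ for every semimartingale $S$ and every adapted c\`adl\`ag process $V$.}
\vsp
We also used two facts about the bias functional $\beta$ on $C^k[-B,B]$. The first is the standard bound of optimal recovery (Donoho (1994)); a proof is included for completeness.
\vsp
\NI{\bf Lemma A.1:} {\it We have $|\beta(f)|\le[f]$ and $\beta(h)=1$. In particular, $\beta$ vanishes on $\cP$.}
\vsp
\NI{\bf Proof:} First, $\beta(h)=q-2\rho=1$. By rescaling the definition of $\psi$, every $g\in L^2(\mathbb R)$ with $g(0)>0$ and $[g]\le c$ satisfies
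$$g(0)^q\,\|\psi\|^{2\rho}\le c\,\|g\|^{2\rho},$$
with equality for $g=h$ and $c=1$. Let $f$ have compact support in $\mathbb R$. Take $g=h+zf$ and $c=1+z[f]$, and differentiate the logarithms of both sides at $z=0+$. This gives $qf(0)/h(0)\le[f]+\int hf$, that is, $\beta(f)\le[f]$.

If $f$ is given only on $[-B,B]$, extend it by keeping $f^{(k)}$ constant on each side. This preserves $[f]$, and $|f^{(j)}(u)|\le C(1+|u|)^{k-j}$ for $j\le k$. Multiply by $\omega(u/R)$, where $\omega$ is smooth, has compact support and equals one near zero. By Leibniz's rule, the product has seminorm at most $[f]+O(R^{-\gamma})$. Let $R\to\infty$, and apply the result also to $-f$.
\vsp
\NI{\bf Lemma A.2:} {\it If $[f]\le1$ and $\beta(f)=1$, then $f-h\in\cP$ on $[-B,B]$. If $[f_i]\le1$ and $\beta(f_i)\to1$, then $\inf_{p\in\cP}\|f_i-h-p\|_\infty\to0$.}
\vsp
\NI{\bf Proof:} The second assertion follows from the first by subtracting Taylor polynomials and using the Arzel\`a--Ascoli theorem.

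For the first, note that Taylor's formula and Lemma A.1 give $\beta(f)=\int f^{(k)}d\Lambda$ for a signed measure $\Lambda$ of total mass zero. If $k=0$, then $\Lambda$ has an atom at zero and the density $N=-h$ elsewhere. If $k\ge1$, it has the density $N(u)=\beta((\cdot-u)_+^{k-1})/(k-1)!$. In both cases $N$ is of class $C^{2k}$ on $J=(-B,0)\cup(0,B)$, and $N^{(k)}=\pm h$ there.

The zeros of $N$ have no accumulation point in $J$. Indeed, at such a point $u_0$, Rolle's theorem would force $h,h',\dots,h^{(k)}$ to vanish. Replacing $h$ by zero on the side of $u_0$ away from the origin would keep $[h]\le1$ and $h(0)$ unchanged, and would strictly lower $\|h\|$. This contradicts the definition of $\psi$.

We now use the usual argument for uniqueness of Kantorovich potentials (cf. Santambrogio (2015)). Both $g_1=f^{(k)}$ and $g_2=h^{(k)}$ maximize $\int g\,d\Lambda$ subject to $|g(x)-g(y)|\le|x-y|^\gamma$, and the maximum is one. By Kantorovich--Rubinstein duality, there is a coupling $\Pi$ of $\Lambda^+$ and $\Lambda^-$ with $\int|x-y|^\gamma d\Pi=1$. Hence $g_i(x)-g_i(y)=|x-y|^\gamma$ on the support of $\Pi$, for $i=1,2$.

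Let $I\subset J$ be a compact interval on which $N>0$. For each $x\in I$ there is $y$ with $(x,y)$ in the support of $\Pi$. These points $y$ lie in the support of $\Lambda^-$, which is at a positive distance from $I$. For $x'\in I$,
$$g_i(x')-g_i(x)\le|x'-y|^\gamma-|x-y|^\gamma .$$
It follows that $g_i$ is Lipschitz on $I$. At an interior point $x$ where $g_i$ is differentiable, its derivative equals that of $|\cdot-y|^\gamma$. Thus $g_1'=g_2'$ almost everywhere on $I$, and $g_1-g_2$ is constant there. Exchanging the roles of $x$ and $y$ gives the same conclusion where $N<0$. Since $g_1-g_2$ is continuous and the zeros of $N$ are isolated in $J$, it is constant on $[-B,B]$. Hence $f-h\in\cP$.
\vsp
\NI{\bf References:}
\begin{description}
\item Brutsche, J. and Riepl, L. (2026) Sharp adaptive nonparametric testing for constant volatility, arXiv:2604.25668.
\item Delattre, S. and Ga\"iffas, S. (2011) Nonparametric regression with martingale increment errors, {\it Stochastic Process. Appl.}, {\bf 121}, 2899--2924.
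\item Donoho, D.L. (1994) Statistical estimation and optimal recovery, {\it Ann. Statist.}, {\bf 22}, 238--270.
\item Donoho, D.L. and Liu, R.C. (1991) Geometrizing rates of convergence, III, {\it Ann. Statist.}, {\bf 19}, 668--701.
\item Hobson, D.G. and Rogers, L.C.G. (1998) Complete models with stochastic volatility, {\it Math. Finance}, {\bf 8}, 27--48.
\item Hodges, J.L. and Lehmann, E.L. (1950) Some problems in minimax point estimation, {\it Ann. Math. Statist.}, {\bf 21}, 182--197.
\item Ibragimov, I.A. and Khasminskii, R.Z. (1984) On nonparametric estimation of the value of a linear functional in Gaussian white noise, {\it Theory Probab. Appl.}, {\bf 29}, 18--32.
\item Karandikar, R.L. (1995) On pathwise stochastic integration, {\it Stochastic Process. Appl.}, {\bf 57}, 11--18.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K., Shevchenko, G. and Zili, M. (2018) Stochastic differential equations with generalized stochastic volatility and statistical estimators, {\it Theory Probab. Math. Statist.}, {\bf 96}, 1--13.
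\item Kutoyants, Y. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Leonov, S.L. (1997) On the solution of an optimal recovery problem and its applications in nonparametric regression, {\it Math. Methods Statist.}, {\bf 6}, 476--490.
\item Leonov, S.L. (1999) Remarks on extremal problems in nonparametric curve estimation, {\it Statist. Probab. Lett.}, {\bf 43}, 169--178.
\item Prakasa Rao, B.L.S. (2024) Nonparametric estimation of linear multiplier for SDEs driven by generalized stochastic volatility, arXiv preprint.
\item Revuz, D. and Yor, M. (1999) {\it Continuous Martingales and Brownian Motion}, third edition, Springer, Berlin.
\item Sacks, J. and Strawderman, W. (1982) Improvements on linear minimax estimates, in {\it Statistical Decision Theory and Related Topics III}, Vol. 2, Academic Press, New York, 287--304.
\item Santambrogio, F. (2015) {\it Optimal Transport for Applied Mathematicians}, Birkh\"auser, Cham.
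\item Young, E.H. (2026) The augmented van Trees inequality, arXiv:2603.04686.
\item Zhao, L.H. (1997) Minimax linear estimation in a white noise problem, {\it Ann. Statist.}, {\bf 25}, 745--755.
\end{description}
\end{document}
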